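# A Sum-of-Gaps Formula for Linear Programming under Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regret of a stochastic multi-armed bandit is a sum with one term, $(\log T)/\Delta_k$, for each suboptimal arm. For an unknown linear cost on a polytope in $\mathbb R^n$, Dani, Hayes and Kakade proved a bound of $O(n^2\log^3T/\Delta)$, which involves only the smallest gap. We find the corresponding sum for polytopes, up to a factor of $O(\log n)$.

Suppose the optimal vertex is unique and nondegenerate, and let $\Delta_1\le\dots\le\Delta_n$ be the gaps of its neighbors. An algorithm that knows the horizon $T$, but not the gaps, has expected regret at most $O(\log n)$ times
$$\sum_{k=1}^n\frac{\sqrt k+\log T}{\Delta_k}.$$
For every sequence of gaps with $\Delta_n\le c/\sqrt n$ and every $T\ge(n/\Delta_1^2)^4$, this sum is also a minimax lower bound over problems with gaps at least that large. The lower bound holds already for linear programs with $3n$ constraints. If the unique optimum may be degenerate, both bounds hold over general polytopes with $k$ in place of $\sqrt k$.

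Our first algorithm is not known to be efficient. For a polytope given by inequalities, with a unique nondegenerate optimum, we give a second algorithm that solves polynomially many linear programs and has regret $n^{3/2}/\Delta_1$ up to logarithmic factors.

## 1 Introduction

In the stochastic multi-armed bandit problem, a decision maker repeatedly chooses one of several arms and observes only the random cost of that arm. The difficulty of the problem is described by the gaps between each arm's mean cost and the best one. An arm with gap $\Delta_k$ contributes about $(\log T)/\Delta_k$ to the regret over $T$ rounds, and these contributions add [Lai and Robbins, 1985, Auer et al., 2002]. So one close competitor is far less costly than many.

Dani et al. [2008] studied the extension in which decisions are points of a set $D\subset\mathbb R^n$ and the mean cost is an unknown linear function. Their leading example was online linear programming, where $D$ is a polytope described by inequalities. They obtained regret $O(n^2\log^3T/\Delta)$, where $\Delta$ is the gap between the two best vertices.

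This bound treats every direction as if it were as hard as the hardest one. Summing over all vertices is no remedy, since there may be exponentially many. We ask what the correct sum is for a linear program.

### 1.1 Summary of Results and Comparison to Previous Work

Throughout this summary the optimal vertex is unique and the horizon is known.

First, we bound the regret by a sum of $n$ terms. If the optimal vertex is nondegenerate, the neighbor with the $k$th smallest gap contributes at most $O(\ln(ek)(\sqrt k+\ln T)/\Delta_k)$. For equal gaps, the total is $n^{3/2}/\Delta$ up to logarithms. If one gap is $\Delta\le n^{-2}$ and the others exceed $n^{-1/2}$, it is $1/\Delta$ up to logarithms, a factor $n^2$ below the bound of Dani et al. [2008]. For a degenerate optimum we define $n$ gaps in an analogous way, and $\sqrt k$ becomes $k$.

Second, we show that both sums are optimal within a factor $O(\log n)$, for every sequence of sufficiently small gaps and every sufficiently long horizon. This is a statement about the worst problem with gaps at least the given ones. A particular polytope may be easier. In the nondegenerate case the hard problems have at most $3n$ constraints, so the difficulty does not come from a long description.

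Third, for a nondegenerate optimum we attain $n^{3/2}/\Delta_1$, up to logarithms, by solving polynomially many linear programs. We leave open whether the full sum can be attained efficiently.

Earlier finite-time bounds are mostly stated in terms of the smallest gap. Abbasi-Yadkori et al. [2011] reduced the logarithmic factors of Dani et al. [2008], keeping a quadratic dependence on $n$. Phased elimination replaces one factor of $n$ by the logarithm of the number of vertices [Lattimore and Szepesvári, 2020], which can itself be of order $n$.

The closest work is that of Wagenmaker et al. [2021]. In each phase their algorithm chooses the cheapest experiment that meets a Gaussian width constraint, and our first algorithm is a variant of theirs. Their bound is, up to logarithms and additive terms, a squared width divided by $\Delta_1$. That squared width can be of order $n^2$, and their efficient implementation is for semi-bandit feedback. Our contribution to the upper bounds is to show that much cheaper experiments exist, and to compute some of them.

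A separate line of work studies the coefficient of $\log T$ as $T\to\infty$. Lattimore and Szepesvári [2017] determined it for finite decision sets with Gaussian noise. See Hanawal et al. [2015] for polyhedra and Zhao and Tan [2026] for recent algorithms. Combes and Proutiere [2014] showed for unimodal bandits that only the neighbors of the optimum enter this coefficient. These results leave a problem dependent additive term. Our sums determine its worst-case size for polytopes, within a factor $O(\log n)$.

Our algorithms also keep the gap-free rate $n\sqrt T$ up to logarithms. Sharper results of that kind are known [Wang, 2026, Gopalan, 2027].

### 1.2 The Price of Locating the Optimum

Suppose the decision maker were handed the nondegenerate optimal vertex and its $n$ neighbors, without being told which is which. The result would be an ordinary $(n+1)$-armed bandit, with regret $O(\sum_k(\log T)/\Delta_k)$. The remaining part of our formula, $\sum_k\sqrt k/\Delta_k$, is the price of finding those points among all the vertices. When the gaps are comparable, it is the larger part until $T$ is exponential in $\sqrt n$.

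## 2 Preliminaries

Let $D\subset\mathbb R^n$ be a known full-dimensional polytope, and let $T\ge2$. On round $t$ the algorithm chooses $x_t\in D$ and observes a cost $\ell_t\in[-1,1]$. Given the past and $x_t$, the cost has mean $\mu\cdot x_t$. The vector $\mu$ is fixed and unknown, and $|\mu\cdot x|\le1$ on $D$. For an optimal vertex $x^*$, put
$$r(x)=\mu\cdot(x-x^*),\qquad R_T=\sum_{t=1}^Tr(x_t),\qquad D(\varepsilon)=\{x\in D:r(x)\le\varepsilon\}.$$
We write $v^\dagger$ for the transpose, and $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

Two vertices are *neighbors* if they are joined by an edge. A vertex is *nondegenerate* if it has exactly $n$ neighbors, or equivalently lies on exactly $n$ facets.

When $x^*$ is the unique optimum, its *gap profile* is
$$\Delta_k=\min\bigl\{t:\ \dim\operatorname{span}\{v-x^*: v\text{ a neighbor of }x^*,\ r(v)\le t\}\ge k\bigr\},\qquad 1\le k\le n.$$
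We set $\Delta_k=\infty$ for $k>n$. For a nondegenerate optimum, the profile is the sorted list of the neighbors' gaps.

**Observation 2.1.** *If a vertex $v$ minimizes a linear function $f$ on $D$, then every other vertex $u$ has $f(u)\ge f(v')$ for some neighbor $v'$ of $v$.*

*Proof.* The polytope lies in the cone generated by the edges at $v$, so $u-v=\sum_i\alpha_i(v_i-v)$ with $\alpha_i\ge0$. Since $u$ is extremal, $\sum_i\alpha_i\ge1$. Now apply $f$. □

Thus $\Delta_1$ is the gap of Dani et al. [2008].

For a positive definite matrix $V$, write $\|z\|_{V^{-1}}^2=z^\dagger V^{-1}z$. The *width* and *radius* of a compact set $Z$ are
$$w_V(Z)=\mathbb E_{\xi\sim N(0,V^{-1})}\max_{z\in Z}\xi\cdot z,\qquad \rho_V(Z)=\max_{z\in Z}\|z\|_{V^{-1}}.$$
Both are nonincreasing in $V$, the first by Jensen's inequality. Multiplying $V$ by $t$ divides both by $\sqrt t$. Also, $\|z\|_{V^{-1}}\le1$ if and only if $zz^\dagger\preceq V$.

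## 3 Main Results

### 3.1 The Algorithm

The algorithm works in phases, with target precision $\varepsilon_j=2^{1-j}$ in phase $j$. From its current estimate $\widehat\mu_j$ it computes a minimizing vertex $\widehat x_j$ and sets
$$\delta_j(x)=\widehat\mu_j\cdot(x-\widehat x_j),\qquad K_j=\{x\in D:\delta_j(x)\le\tfrac32\varepsilon_j\},\qquad Z_j=K_j-K_j.$$

A *design* is a finite list of pairs $(x,x')\in D^2$ for which $V=\sum(x-x')(x-x')^\dagger$ is positive definite. Its *price* is $\sum(\pi_j(x)+\pi_j(x'))$, where $\pi_j=\varepsilon_j+\delta_j$. It is *accurate* if
$$w_V(Z_j)+\rho_V(Z_j)\sqrt L\le\frac{\varepsilon_j}{8C_0},$$
where $L=2\ln T$ and $C_0$ is the constant of Theorem 6.1. The pairs need not lie in $K_j$.

> **Algorithm 3.1: CheapestDesign$(D,T)$**
>
> Set $\widehat\mu_0=0$. For $j=0,1,\dots$, until $T$ rounds have been played:
>
> 1. If $j=\lceil\log_2T\rceil$, or $\widehat x_j$ is the only vertex of $D$ in $K_j$, play $\widehat x_j$ to the end.
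> 2. Choose an accurate design whose price $P_j$ is at most twice the infimum.
> 3. If $P_j>T\varepsilon_j$, play $\widehat x_j$ to the end.
> 4. For each pair, play $x$ and then $x'$, observing costs $\ell$ and $\ell'$.
> 5. Set $\widehat\mu_{j+1}=V^{-1}\sum(\ell-\ell')(x-x')$.

### 3.2 Upper Bounds

**Theorem 3.1.** *(Sum-of-Gaps Upper Bound) Suppose the optimum is unique. Let $\alpha=1/2$ if it is nondegenerate, and $\alpha=1$ otherwise. Then CheapestDesign satisfies*
$$\mathbb E R_T\lesssim\sum_{k=1}^n\ln(ek)\,\frac{k^\alpha+\ln T}{\Delta_k}.$$
*For every $\mu$, it also satisfies $\mathbb ER_T\lesssim\sqrt{n(n+\ln T)T}$.*

We do not know how to carry out Step 2 efficiently. The next theorem replaces it by a procedure that uses the constraints of $D$ explicitly.

**Theorem 3.2.** *(Efficient Upper Bound) Let $D$ be given by $m$ inequalities. There is a randomized algorithm with*
$$\mathbb ER_T\lesssim\frac{(n\ln 2n)^{3/2}\ln T}{\Delta_1}$$
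*whenever the optimum is unique and nondegenerate, and with $\mathbb ER_T\lesssim n\sqrt{T\ln(2n)\ln T}$ for every $\mu$. Besides $O(n)$ operations per round, it uses $\mathrm{poly}(n,m,\ln T)$ real arithmetic operations, Gaussian samples, and exact solutions of linear programs with at most $m+1$ constraints.*

### 3.3 Lower Bounds

As in Dani et al. [2008], the costs in the lower bound take values in $\{-1,+1\}$ and have mean $\mu\cdot x_t$.

**Theorem 3.3.** *(Lower Bound) There is an absolute constant $c>0$ with the following property. Let $\alpha\in\{1/2,1\}$, let $0<\Delta_1\le\dots\le\Delta_n\le c/\sqrt n$, and let $T\ge(n/\Delta_1^2)^4$. There are a polytope $D\subset\mathbb R^n$ and a finite set of mean vectors, each having a unique optimum and a gap profile at least $(\Delta_k)$ in every coordinate, such that every algorithm has*
$$\mathbb ER_T\ge c\sum_{k=1}^n\frac{k^\alpha+\ln T}{\Delta_k}$$
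*for one of them. For $\alpha=1/2$, all these optima are nondegenerate and $D$ has at most $3n$ facets.*

The lower bound applies even to algorithms that are told the numbers $\Delta_k$. In its range of parameters, it matches Theorem 3.1 within a factor $O(\ln 2n)$.

## 4 Upper Bound Analysis

Call phase $j$ *good* if
$$D(\varepsilon_j)\subseteq K_j\subseteq D(2\varepsilon_j)\qquad\text{and}\qquad \tfrac12\le\frac{\pi_j(x)}{\varepsilon_j+r(x)}\le2\quad\text{for all }x\in D.$$

**Theorem 4.1.** *(Confidence) Phase $0$ is good. If phase $j$ is good and an accurate design is played, then phase $j+1$ is good with conditional probability at least $1-2/T^2$.*

The proof is in Section 7.1. The main task is to bound the price of a good phase.

At precision $\varepsilon$, edges with large gaps can be measured directly at little cost. The remaining edges span a subspace $F$, of dimension $k$ say. We would like to pay for $F$ as if the whole problem were $k$-dimensional. The obstacle is that the component of a decision in $F$ need not be playable, and subtracting estimates of the other components can amplify their errors by $\sqrt k$. The following theorem avoids this loss.

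**Theorem 4.2.** *(Subspace Design) Let $Z$ be a symmetric polytope with $Z\subseteq F+Y$, where $F$ is a subspace of dimension at most $k$ and $Y$ is compact. For every $V_0\succ0$ and $t>0$, some $V\in V_0+t\operatorname{conv}\{zz^\dagger:z\in Z\}$ satisfies*
$$w_V(Z)\le\max\bigl\{2w_{V_0}(Y),\ k\sqrt{8/t}\bigr\}.$$

The proof combines a first-order condition for mean width, in the manner of Giannopoulos and Milman [2000], with a trace and rank comparison like that of Russo and Van Roy [2016].

*Proof.* Choose $V$ to minimize $w=w_V(Z)$ over the stated compact convex set, and change coordinates so that $V=I$. Let $h(g)=\max_{z\in Z}g\cdot z$. For a standard Gaussian $g$, the maximizer $z(g)=\nabla h(g)$ is almost surely unique. Gaussian integration by parts gives
$$G:=\mathbb E[z(g)g^\dagger]=\mathbb E[h(g)(gg^\dagger-I)].$$
So $G$ is symmetric, and $\operatorname{tr}G=w$. Differentiating the Gaussian density shows that, for symmetric $A$,
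$$\frac{d}{ds}\,w_{I+sA}(Z)\Big|_{s=0}=-\tfrac12\operatorname{tr}(AG).\tag{1}$$
Since width is nonincreasing in the matrix, $G\succeq0$.

Let $S=\mathbb E[z(g)z(g)^\dagger]$. The second moment of $z(g)-Gg$ is $S-G^2$, so $S\succeq G^2$. The matrix $V_0+tS$ is feasible. By minimality and (1), $\operatorname{tr}((V_0+tS-I)G)\le0$. Hence
$$t\operatorname{tr}G^3\le t\operatorname{tr}(SG)\le w.\tag{2}$$

Let $\Pi$ be the orthogonal projection onto $F^\perp$. Since $Z\subseteq F+Y$,
$$\operatorname{tr}(\Pi G)=\mathbb E[z(g)\cdot\Pi g]\le\mathbb E\max_{y\in Y}y\cdot\Pi g\le w_I(Y)\le w_{V_0}(Y).$$
Suppose $w>2w_{V_0}(Y)$. Then $\operatorname{tr}((I-\Pi)G)>w/2$, so the $k$ largest eigenvalues of $G$ sum to more than $w/2$. By convexity, $\operatorname{tr}G^3\ge w^3/(8k^2)$. Now (2) gives $w^2\le8k^2/t$. □

In what follows, $q$ ranges over the powers of two in $[1,n]$. Put $h_q=\ln(eq)$ if the optimum is nondegenerate, and $h_q=q$ otherwise. Put $t_q=\Delta_q\sqrt{q/h_q}$, which is nondecreasing in $q$.

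**Theorem 4.3.** *(Price of a Phase) In a good phase with $\varepsilon=\varepsilon_j$, we have $P_j\lesssim n(n+L)/\varepsilon$. If the optimum is unique, then also*
$$P_j\lesssim n+\sum_{q:\,t_q\le\varepsilon}\frac{q^2}{\varepsilon}+\sum_{q:\,t_q>\varepsilon}\frac{qh_q(\varepsilon+\Delta_q)}{\Delta_q^2}+\sum_q\frac{qL}{\max(\varepsilon,\Delta_q)}.$$

**Theorem 4.4.** *(Efficient Design) There is a procedure, using the resources allowed in Theorem 3.2, that in a good phase returns with probability at least $1-1/T^2$ an accurate design of price*
$$P_j\lesssim n^2\ln(2n)\,L/\varepsilon_j.$$
*On the same event, if the optimum is unique and nondegenerate and $\varepsilon_j\ge\Delta_1/2$, then*
$$P_j\lesssim n\ln^2(2n)\,L\,\varepsilon_j/\Delta_1^2.$$

These are proved in Sections 7.2 and 7.3. We can now derive the upper bounds.

*Proof of Theorem 3.1.* At most $T$ designs are played. By Theorem 4.1, all phases are good except with probability $2/T$, and the exception contributes at most $4$ to the expected regret. Assume all phases are good.

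Stopping at $j=\lceil\log_2T\rceil$ costs at most $2\varepsilon_jT\le4$. Stopping because $K_j$ contains only one vertex of $D$ costs nothing, since $x^*\in K_j$. A phase that reaches Step 2 costs at most $2\min(P_j,T\varepsilon_j)$, whether or not it stops at Step 3. Therefore
$$R_T\le4+2\sum_j\min(P_j,T\varepsilon_j).\tag{3}$$
The first bound of Theorem 4.3 and two geometric series give $R_T\lesssim\sqrt{n(n+L)T}$.

Now let the optimum be unique. Once $2\varepsilon_j<\Delta_1$, the only vertex of $D$ in $K_j$ is $x^*$. So (3) runs over $\varepsilon_j\ge\Delta_1/2$. Fix $q$, and sum its terms in Theorem 4.3 over these phases. Only $O(\ln(e\Delta_q/\Delta_1))$ phases have $\varepsilon_j<\Delta_q$, and over the others the series are geometric. The total for $q$ is at most a constant times
$$\frac q{\Delta_q}\Bigl(\sqrt{qh_q}+(h_q+L)\ln\frac{e\Delta_q}{\Delta_1}\Bigr).$$
Since $1+\ln y\le y$, we have $\ln(e\Delta_q/\Delta_1)\le3\ln q+\Delta_q/(q^3\Delta_1)$. As $h_q\le q$, the second term contributes $O(L/\Delta_1)$ over all $q$. The additive $n$ in Theorem 4.3 contributes $O(n\ln(8/\Delta_1))\lesssim n\ln2n+1/\Delta_1$. Thus
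$$R_T\lesssim n\ln 2n+\sum_q\frac{q\ln(eq)\,(q^\alpha+L)}{\Delta_q}.$$
Each term of the sum is at most a constant times the terms $q/2<k\le q$ of the claimed bound. That bound also absorbs $n\ln2n$, because $\Delta_k\le2$. □

*Proof of Theorem 3.2.* Remove redundant inequalities by linear programming. Run Algorithm 3.1 with the procedure of Theorem 4.4 as Step 2.

In Step 1, test for a single vertex only when $\widehat x_j$ is nondegenerate, by checking that its $n$ neighbors lie outside $K_j$. This test is correct by Observation 2.1. If the optimum is unique and nondegenerate, the test succeeds in any good phase with $2\varepsilon_j<\Delta_1$.

Except with probability $3/T$, both (3) and the bounds of Theorem 4.4 hold. Summing the smaller of those two bounds over $\varepsilon_j\ge\Delta_1/2$ gives the first claim. Summing the smaller of the first bound and $T\varepsilon_j$ gives the second. There are $O(\ln T)$ phases, which gives the bound on resources. □

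## 5 Lower Bound Analysis

We take a Cartesian product of hard problems, one for each scale of $k$. The three lemmas below are proved in Section 8.

**Lemma 5.1.** *(Information) Let $0<\gamma\le1$ and $0<\varepsilon\le\gamma^2/40$. Let $\mathcal A\subset[-1,1]^d$ be finite, with $|\mathcal A|\ge e^{\gamma d}$. Let a vector $\nu$, a matrix $W$ and nonnegative functions $(r_a)_{a\in\mathcal A}$ satisfy, for all $x\in D$ and $a\ne a'$,*
$$|\nu\cdot x|\le\tfrac18,\qquad\|Wx\|_2\le\varepsilon/\sqrt d,\qquad r_a(x)+r_{a'}(x)\ge\gamma\varepsilon.$$
*If $a$ is uniform on $\mathcal A$, the costs are $\pm1$ with mean $\nu\cdot x+a\cdot Wx$, and $T\ge d^2/\varepsilon^2$, then every algorithm has*
$$\mathbb E\sum_{t=1}^Tr_a(x_t)\ge\frac{\gamma^5d^2}{1024\,\varepsilon}.$$

The next lemma supplies exponentially many well separated vertices, each of which can be optimal with a large gap.

**Lemma 5.2.** *(Hard Blocks) Let $n_0=2^{15}$. There is an absolute constant $\gamma\in(0,1]$ such that, for each $p\ge n_0$ and $\alpha\in\{1/2,1\}$, there exist a full-dimensional polytope $Q\subset\mathbb R^p$, an integer $d\in[p/n_0,p]$, a finite set $\mathcal A\subset[-1,1]^d$, a vector $\nu$ and a matrix $W$ with these properties.*

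1. *$|\mathcal A|\ge e^{\gamma d}$, and on $Q$ we have $|\nu\cdot x|\le1$ and $\|Wx\|_2\le1/\sqrt d$.*
2. *Each cost vector $\nu+W^\dagger a$ has a unique optimum, with gap at least $\gamma d^{\alpha-1}$.*
3. *Their regret functions satisfy $r_a+r_{a'}\ge\gamma$ on $Q$ for $a\ne a'$.*
4. *If $\alpha=1/2$, these optima are nondegenerate and $Q$ has at most $3p$ facets.*

The logarithmic term comes from the usual multi-armed argument.

**Lemma 5.3.** *(Simplex) Under the hypotheses of Theorem 3.3, there are $n+1$ mean vectors on the simplex $\operatorname{conv}(0,e_1,\dots,e_n)$, each with a unique optimum and profile at least $(\Delta_k)$, such that every algorithm has $\mathbb ER_T\ge\frac1{32}\sum_k(\ln T)/\Delta_k$ for one of them.*

*Proof of Theorem 3.3.* For each power of two $q\in[2n_0,n]$, place a block from Lemma 5.2 on the coordinates $q/2<k\le q$. Write $d_q$ for its parameter $d$, and multiply its cost vectors by
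$$\varepsilon_q=\Delta_q\,d_q^{1-\alpha}/\gamma.$$
Its gaps are then at least $\Delta_q$. On the remaining coordinates place a simplex, with cost coefficient $\Delta_k$ on coordinate $k$. Let $D$ be the product, and choose the labels $a$ of the blocks independently and uniformly.

Every edge at the optimum of a product lies in one factor. An edge with gap below $\Delta_k$ is therefore supported on coordinates below $k$, so the profile is at least $(\Delta_k)$. For $\alpha=1/2$, the optimum is nondegenerate and there are at most $3n$ facets.

The absolute mean costs of all the factors total at most $\Delta_n+2\sum_q\varepsilon_q\lesssim\sqrt n\,\Delta_n$. For small $c$, this is at most $\gamma^2/40$. Also $d_q^2/\varepsilon_q^2\le n^2/\Delta_1^2\le T$.

Fix $q$ and condition on the labels of the other blocks, absorbing the costs of all other factors into $\nu$. By Lemma 5.1, the expected regret in block $q$ is at least a constant times $d_q^2/\varepsilon_q$, which is of order $q^{1+\alpha}/\Delta_q$. Regret adds over the factors, so
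$$\mathbb ER_T\gtrsim\sum_{q\ge2n_0}\frac{q^{1+\alpha}}{\Delta_q}\gtrsim\sum_{k\ge2n_0}\frac{k^\alpha}{\Delta_k}.$$
The terms with $k<2n_0$ total $O(1/\Delta_1)$, which the bound of Lemma 5.3 absorbs. To finish, use whichever of the product and the simplex gives the larger bound. □

# Appendix

## 6 Tools from Probability and Geometry

We use four published results. The first is the tail form of Talagrand's comparison theorem [Vershynin, 2018, Sections 8.5 and 8.6].

**Theorem 6.1** (Talagrand). *There is an absolute constant $C_0$ such that the following holds. Let $\xi$ be a random vector with $\mathbb Ee^{\theta\cdot\xi}\le\exp(\|\theta\|^2_{V^{-1}})$ for all $\theta$. For compact symmetric $Z$ and $L\ge1$, with probability at least $1-2e^{-L}$,*
$$\max_{z\in Z}\xi\cdot z\le C_0\bigl(w_V(Z)+\rho_V(Z)\sqrt L\bigr).$$

**Theorem 6.2** (Kiefer and Wolfowitz [1960]). *If a compact set $S$ spans a space of dimension $k$, there are finitely supported weights $\lambda\ge0$ on $S$, of total mass $k$, with $zz^\dagger\preceq\sum_y\lambda_y\,yy^\dagger$ for all $z\in S$.*

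**Theorem 6.3** (Batson et al. [2012]). *If $A=\sum_iv_iv_i^\dagger$ is a finite sum with $v_i\in\mathbb R^k$, there are $s_i\ge0$, at most $4k$ of them nonzero, with $A\preceq\sum_is_iv_iv_i^\dagger\preceq9A$.*

**Theorem 6.4** (Vaaler [1979]). *Every section of $[-\frac12,\frac12]^d$ by a $k$-dimensional linear subspace has $k$-dimensional volume at least $1$.*

We also use Gaussian concentration: a $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2\lambda^2}$.

## 7 Upper Bound Proofs

Throughout this section, $\varepsilon=\varepsilon_j$, $K=K_j$ and $Z=Z_j$.

### 7.1 Proof of Theorem 4.1

In phase $0$ we have $K=D$, $\pi_0=\varepsilon=2$ and $0\le r\le2$. So this phase is good.

Suppose phase $j$ is good, and condition on its design. For any $\theta$, the error $\theta\cdot(\widehat\mu_{j+1}-\mu)$ is a linear combination of the noises $\ell_t-\mu\cdot x_t$. The coefficients are fixed, and their squares sum to $2\|\theta\|^2_{V^{-1}}$. Hoeffding's lemma, applied conditionally round by round, verifies the hypothesis of Theorem 6.1. So with probability at least $1-2/T^2$,
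$$|(\widehat\mu_{j+1}-\mu)\cdot z|\le\varepsilon/8\qquad\text{for all }z\in Z.$$

Put $f(x)=\widehat\mu_{j+1}\cdot(x-x^*)$. A point with $r(x)>\varepsilon$ can be contracted toward $x^*$ until its regret is $\varepsilon$, and it then lies in $K$. Hence
$$|f(x)-r(x)|\le\tfrac18\max(\varepsilon,r(x))\qquad\text{on }D.$$
In particular $-\varepsilon/8\le\min f\le0$. Recall that $\delta_{j+1}=f-\min f$.

If $r(x)\le\varepsilon/2$, then $\delta_{j+1}(x)\le3\varepsilon/4$. If $r(x)>\varepsilon$, then $\delta_{j+1}(x)>7\varepsilon/8$. These give the two inclusions for $K_{j+1}$. Finally, $|\delta_{j+1}-r|\le r/8+\varepsilon_{j+1}/2$, which gives the bounds on $\pi_{j+1}$. □

### 7.2 Proof of Theorem 4.3

Every $z\in Z$ is the difference of a pair in $K$, and such a pair has price at most $5\varepsilon$.

**Reductions.** It suffices to build a design with real weights. Suppose a pair with difference $z$ and price $\beta$ has weight $\lambda$. Apply Theorem 6.3 to the vectors $\sqrt\lambda\,(z,\sqrt\beta)\in\mathbb R^{n+1}$. The matrix $V$ does not decrease, the price grows by a factor of at most $9$, and at most $4(n+1)$ pairs remain. Each pair has price at most $16$, so rounding the weights up adds $O(n)$.

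It also suffices to achieve $w_V(Z)+\rho_V(Z)\sqrt L\lesssim\varepsilon$, since we can then multiply the weights by a constant.

For the first bound, apply Theorem 6.2 to $Z$ and multiply the weights by $(n+L)/\varepsilon^2$. Then $\rho_V(Z)\le\varepsilon/\sqrt{n+L}$ and $w_V(Z)\le\sqrt n\,\rho_V(Z)$. The price is $O(n(n+L)/\varepsilon)$.

**Classes of edges.** Now suppose the optimum is unique, and let
$$E_q=\Bigl\{\frac{v-x^*}{r(v)}:\ v\text{ a neighbor of }x^*,\ \Delta_q\le r(v)<\Delta_{2q}\Bigr\}.$$
The classes up to and including $E_q$ span fewer than $2q$ dimensions. In the nondegenerate case, $|E_q|<2q$. For $x\in K$, the vector $x-x^*$ is a nonnegative combination of these normalized edges, with coefficients summing to $r(x)\le2\varepsilon$.

For $u\in E_q$, the pair $(x^*+\Delta_qu,\,x^*)$ lies in $D^2$ and has price at most $4(\varepsilon+\Delta_q)$. By Theorem 6.2, for any $A>0$ we can ensure
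$$\|u\|^2_{V^{-1}}\le1/A\quad\text{for all }u\in E_q,\qquad\text{at price }O\bigl(qA(\varepsilon+\Delta_q)/\Delta_q^2\bigr).\tag{4}$$

**The width.** Apply (4) with $A=h_q$ to every class with $t_q>\varepsilon$. Add $n$ pairs in $K$ with independent differences, at price $O(n)$, and call the resulting matrix $V_0$.

For these classes let $X_q=\max_{u\in E_q}|u\cdot\xi|$, where $\xi\sim N(0,V_0^{-1})$. The dimension bound gives $\mathbb EX_q\le\sqrt{2q/h_q}$. In the nondegenerate case, the cardinality bound gives $\mathbb EX_q\le\sqrt{2\ln(4q)/h_q}$. So $\mathbb EX_q\le2$ in both cases. By Gaussian concentration,
$$\operatorname{Prob}(X_q>2+s)\le e^{-s^2h_q/2}\le(eq)^{-s^2/2}.$$
Summing over $q$ and integrating over $s\ge2$ gives $\mathbb E\max_qX_q\le5$.

Let $Y$ be $4\varepsilon$ times the convex hull of $0$ and the sets $\pm E_q$ with $t_q>\varepsilon$. Then $w_{V_0}(Y)\le20\varepsilon$. Let $F$ be the span of the other classes, so that $Z\subseteq F+Y$.

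If no $q$ has $t_q\le\varepsilon$, the width is already $O(\varepsilon)$. Otherwise let $q_0$ be the largest such $q$. Apply Theorem 4.2 with $k=2q_0$ and $t=q_0^2/\varepsilon^2$. It gives width $O(\varepsilon)$ at an additional price of at most $5q_0^2/\varepsilon$.

**The radius.** Apply (4) with $A=L$ to every class with $\Delta_q>\varepsilon$, at price $O(qL/\Delta_q)$ each. Let $F'$ be the span of the other classes. Apply Theorem 6.2 to $Z\cap F'$ and multiply the weights by $L/\varepsilon^2$. This has price $O(q_1L/\varepsilon)$, where $q_1$ is the largest $q$ with $\Delta_q\le\varepsilon$, and price zero if there is none.

For $x\in K$, write $x-x^*=f+y$, where $f\in F'$ and $y$ collects the classes with $\Delta_q>\varepsilon$. Then $\|y\|_{V^{-1}}\le2\varepsilon/\sqrt L$. For each $u$ in those classes, $x^*+\varepsilon u\in D(\varepsilon)\subseteq K$. So $y\in2Z$, and hence $f\in3(Z\cap F')$ and $\|f\|_{V^{-1}}\le3\varepsilon/\sqrt L$. It follows that $\rho_V(Z)\le10\varepsilon/\sqrt L$.

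The union of these designs has the required width, radius and price. □

### 7.3 Proof of Theorem 4.4

The preceding proof uses the edges at $x^*$, which the algorithm does not know. Here we find substitutes by correlating Gaussian objectives with the slacks of their maximizers. Write the facet inequalities of $D$ as $s_i(x)\ge0$ for $i\le m$.

**The procedure.** Begin with $n$ pairs in $K$ whose differences form a 2-approximate barycentric spanner of $Z$. This means that every point of $Z$ has coefficients in $[-2,2]$ in that basis. Such pairs can be found with polynomially many linear programs [Awerbuch and Kleinberg, 2004].

Let $N=\lceil Cn^3L\rceil$ for a large constant $C$. With $V$ the matrix of the current list, repeat the following steps.

1. Draw $\xi_1,\dots,\xi_N$ independently from the centered Gaussian with covariance $V^{-1}$. Find $x_l,x_l'\in K$ maximizing $\xi_l\cdot(x_l-x_l')$, and put $z_l=x_l-x_l'$.
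2. Compute
$$\widehat w=\frac1N\sum_l\xi_l\cdot z_l,\qquad f_i=\frac1N\sum_l\bigl(s_i(x_l)-s_i(x_l')\bigr)\xi_l\quad(i\le m).$$
3. For each $i$, find $y_i\in Z$ maximizing $f_i\cdot y_i$.
4. If some $z_l$ or $y_i$ has $V^{-1}$-norm greater than $1$, append one such pair to the list. Otherwise stop.

Return the final list with multiplicity $1+\lfloor(40C_0\widehat w/\varepsilon)^2L\rfloor$.

**Termination.** We use the determinant potential of Dani et al. [2008]. Each appended pair at least doubles $\det V$. In the spanner's coordinates, $V$ starts at $I$ and has trace at most $n(1+4t)$ after $t$ additions. So $2^t\le(1+4t)^n$, and the list has $O(n\ln2n)$ pairs.

**Three events.** Fix an iteration, and change coordinates so that $V=I$ and the $\xi_l$ are standard. Put $w=w_V(Z)$, $\rho=\rho_V(Z)$ and $\tau=\sqrt{2\ln2n}$. Since $Z$ is symmetric, $\rho\le\sqrt{\pi/2}\,w$. Consider the inequalities
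$$\widehat w\ge\frac w2,\qquad\frac1N\sum_l\|\xi_l\|\le2\sqrt n,\qquad\sup_{\|\theta\|=1}\frac1N\sum_l(|\theta\cdot\xi_l|-\tau)_+\le\frac2n.\tag{5}$$

The first left side has mean $w$ and is $\rho/\sqrt N$-Lipschitz in the samples. The second has mean at most $\sqrt n$. By symmetrization and contraction, the third has mean at most $e^{-\tau^2/2}+2\sqrt{n/N}\le1/n$. The last two are $1/\sqrt N$-Lipschitz.

Hence (5) fails with probability at most $3e^{-N/(4\pi n^2)}$. For large $C$, it holds in all iterations with probability at least $1-e^{-L}$. Assume this, and consider the last iteration.

**Accuracy.** We have $w+\rho\sqrt L\le5\widehat w\sqrt L$, so the returned design is accurate. Its price satisfies
$$P_j\lesssim n\ln(2n)\,(\varepsilon+L\widehat w^2/\varepsilon).\tag{6}$$
Since $\|z_l\|\le1$, (5) gives $\widehat w\le2\sqrt n$. This proves the first price bound.

**The nondegenerate case.** Let $B$ index the $n$ facets through $x^*$. Let $u_i$ be the edge direction that leaves facet $i$, scaled so that $\mu\cdot u_i=1$. There are numbers $\lambda_i>0$ with
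$$x-x^*=\sum_{i\in B}\lambda_is_i(x)u_i,\qquad r(x)=\sum_{i\in B}\lambda_is_i(x).$$
The first identity gives $\widehat w=\sum_{i\in B}\lambda_i\,u_i\cdot f_i$. Since $\varepsilon\ge\Delta_1/2$, we have $(\Delta_1/2)u_i\in Z$. By the choice of $y_i$ and the stopping rule, $(\Delta_1/2)\,u_i\cdot f_i\le y_i\cdot f_i\le\|f_i\|$. Thus
$$\widehat w\le\frac2{\Delta_1}\sum_{i\in B}\lambda_i\|f_i\|.$$

We bound this sum by an empirical form of the level-one inequality [Talagrand, 1996]. Put $\beta_{il}=\lambda_i(s_i(x_l)+s_i(x_l'))\ge0$, so that $\sum_{i\in B}\beta_{il}\le4\varepsilon$ for each $l$. By (5),
$$\lambda_i\|f_i\|\le\sup_{\|\theta\|=1}\frac1N\sum_l\beta_{il}|\theta\cdot\xi_l|\le\frac\tau N\sum_l\beta_{il}+\frac{8\varepsilon}n.$$
Summing over $B$ gives $\widehat w\le8(\tau+2)\varepsilon/\Delta_1$. With (6), this proves the second price bound. □

## 8 Lower Bound Proofs

### 8.1 Proof of Lemma 5.1

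We bound the sum of maximum likelihoods, a quantity introduced by Shtarkov [1987]. By fixing its random seed, we may assume the algorithm is deterministic. Put
$$\sigma=4/\gamma,\qquad T_0=\lfloor\gamma^3d^2/(64\varepsilon^2)\rfloor.$$
The hypotheses give $\gamma^3d^2/(128\varepsilon^2)\le T_0\le T$.

For $\theta\in[-1-\sigma,1+\sigma]^d$, let $P_\theta(h)$ be the probability of the cost sequence $h=(\ell_1,\dots,\ell_{T_0})$ when the mean is $\nu\cdot x+\theta\cdot Wx$. All these means lie in $[-1/4,1/4]$.

Fix $h$, which determines the decisions, and fix $a\in\mathcal A$. For $u$ uniform on $[-\sigma,\sigma]^d$,
$$\frac{P_{a+u}(h)}{P_a(h)}=\prod_t(1+\zeta_t),\qquad\zeta_t=\frac{\ell_t\,u\cdot Wx_t}{1+\ell_t(\nu\cdot x_t+a\cdot Wx_t)}.$$
We have $|\zeta_t|\le1/2$, $\mathbb E\zeta_t=0$ and $\mathbb E\zeta_t^2\le\sigma^2\varepsilon^2/d$. Jensen's inequality and $\ln(1+\zeta)\ge\zeta-\zeta^2$ give
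$$\mathbb E_uP_{a+u}(h)\ge P_a(h)\,e^{-T_0\sigma^2\varepsilon^2/d}\ge P_a(h)\,e^{-\gamma d/4}.$$
Enlarging the region of integration removes the dependence on $a$:
$$\sum_h\max_aP_a(h)\le\frac{e^{\gamma d/4}}{(2\sigma)^d}\int_{[-1-\sigma,1+\sigma]^d}\sum_hP_\theta(h)\,d\theta=e^{\gamma d/4}(1+1/\sigma)^d\le e^{\gamma d/2}.$$

So any guess of $a$ from $h$ is wrong with probability at least $1-e^{-\gamma d/2}\ge\gamma/4$. Guess the label that minimizes $\sum_{t\le T_0}r_a(x_t)$. Whenever this guess is wrong, the sum for the true label is at least $\gamma\varepsilon T_0/2$. Its expectation is therefore at least $\gamma^2\varepsilon T_0/8$, which proves the lemma. □

### 8.2 Proof of Lemma 5.2

**The case $\alpha=1$.** Take $d=p$. By Hoeffding's inequality and greedy selection, there is a set $\mathcal A\subset\{-1,1\}^d$ of size at least $e^{d/8}$ with $a\cdot a'\le d/2$ for $a\ne a'$. Let $Q$ be the convex hull of the points $a/\sqrt d$ and $\pm e_i/2$. Put $\nu=0$ and $W=-I/\sqrt d$.

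Then $r_a(x)=1-a\cdot x/\sqrt d$. This vanishes at $a/\sqrt d$ and is at least $1/2$ at every other generating point. The properties follow for any $\gamma\le1/8$.

**The case $\alpha=1/2$.** The labels will be integer vectors that a Hadamard transform nearly fixes. The constraints will encode rounding that transform to the nearest integer. A change in one variable is spread by the transform over all coordinates, and this makes the edges long.

Let $M=4096$, and let $d$ be the largest power of two with $4Md\le p$. Then $d\ge2$ and $d\ge p/n_0$. Let $U$ be the normalized Sylvester–Hadamard matrix of order $d$. It is symmetric and orthogonal, has entries $\pm1/\sqrt d$, and has trace zero. So its eigenspaces $H_+$ and $H_-$ both have dimension $d/2$.

*The labels.* By Theorem 6.4, the symmetric convex body
$$\Omega=\{v_++v_-:\ v_\pm\in H_\pm,\ \|v_+\|_\infty\le M,\ \|v_-\|_\infty\le\tfrac1{16}\}$$
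has volume at least $(2M)^{d/2}8^{-d/2}=32^d$. By averaging, some translate of $\Omega/2$ contains at least $16^d$ integer points. Subtracting one of them from each gives $16^d$ integer points in $\Omega$. Each such point $a$ satisfies
$$\|a\|_\infty\le M,\qquad\|Ua-a\|_\infty\le\tfrac18.\tag{7}$$
At most $2^d\binom{2d}d\le8^d$ integer points lie within $\ell_1$ distance $d$ of a given one. Greedy selection therefore gives a set $\mathcal C$ of at least $2^d$ integer points that satisfy (7) and have pairwise $\ell_1$ distances greater than $d$.

*The polytope.* Let $\Theta=\{j+\frac14,\ j+\frac34:\ j=-M,\dots,M-1\}$. Name $4Md$ of the $p$ variables $x_{i,\theta}$, for $i\le d$ and $\theta\in\Theta$, and call the others spare. Define affine maps by
$$y_i(x)=-M+2\sum_{j=-M}^{M-1}\bigl(x_{i,j+1/4}-x_{i,j+3/4}\bigr),\qquad\phi(x)=Uy(x).$$
Let $Q$ be given by
$$x\ge0,\qquad x_{i,\theta}\ge\phi_i(x)-\theta,\qquad|\phi_i(x)|\le M+1,\qquad\mathbf 1\cdot x\le9M^2d.$$
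This set is bounded, and it has $p+4Md+2d+1\le3p$ constraints.

*The vertices.* For $a\in\mathcal C$, define
$$s^a_{i,\theta}(x)=x_{i,\theta}-\mathbf 1\{\theta<a_i\}\,(\phi_i(x)-\theta),$$
and let $s^a$ agree with $x$ on the spare coordinates. Each coordinate of $s^a$ is the slack of a constraint, so $s^a\ge0$ on $Q$.

Exactly $a_i+M$ values of $j$ have both thresholds below $a_i$, and the others have neither. Substituting into the definition of $y$, the terms $\phi_i$ cancel:
$$y_i(x)=a_i+2\sum_j\bigl(s^a_{i,j+1/4}-s^a_{i,j+3/4}\bigr).\tag{8}$$
So $s^a$ determines $y$, then $\phi$, and then $x$. Thus $x\mapsto s^a(x)$ is an affine bijection of $\mathbb R^p$.

Put $c_a=\mathbf 1\cdot s^a$. We claim that every $x$ with $s^a(x)\ge0$ and $c_a(x)\le\sqrt d/16$ lies in $Q$. By (8), $\|y-a\|_1\le\sqrt d/8$. Hence $\|\phi-Ua\|_\infty\le1/8$, and (7) gives $\|\phi-a\|_\infty\le1/4$. No threshold lies strictly between $\phi_i$ and $a_i$, so
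$$x_{i,\theta}=s^a_{i,\theta}+(\phi_i-\theta)_+.$$
The first three families of constraints follow. For the last, $\mathbf 1\cdot x\le\sqrt d/16+4Md\cdot2M\le9M^2d$. This proves the claim.

In the coordinates $s^a$, therefore, $Q$ lies in the nonnegative orthant and contains the corner simplex of size $\sqrt d/16$. So $Q$ is full-dimensional, and the point $s^a=0$ is a nondegenerate vertex. It is the unique minimizer of $c_a$, and each of its neighbors has $c_a\ge\sqrt d/16$.

*Separation.* Let $a\ne a'$ and $x\in Q$. If $\theta$ lies between $a_i$ and $a_i'$, the two slacks $s^a_{i,\theta}$ and $s^{a'}_{i,\theta}$ are nonnegative and differ by $|\phi_i-\theta|$. Their sum is at least that difference. Each unit interval between $a_i$ and $a_i'$ contains two thresholds at distance $1/2$, and so contributes at least $1/2$. Hence
$$c_a(x)+c_{a'}(x)\ge\tfrac12\|a-a'\|_1\ge d/2.$$

*Normalization.* Let $\psi(x)=\phi(x)-\phi(0)$. This map is linear, and $\|\psi(x)\|_2\le(2M+1)\sqrt d\le3M\sqrt d$ on $Q$. Up to an additive constant,
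$$c_a(x)=\mathbf 1\cdot x-2\sum_i(a_i+M)\psi_i(x).$$
Set $\mathcal A=\mathcal C/M$ and
$$\nu\cdot x=\frac{\mathbf 1\cdot x-2M\,\mathbf 1\cdot\psi(x)}{15M^2d},\qquad Wx=-\frac{2M\psi(x)}{15M^2d}.$$
Then $|\nu\cdot x|\le1$ and $\|Wx\|_2\le1/\sqrt d$ on $Q$. The regret function of the label $a/M$ is $c_a/(15M^2d)$. All four properties hold with $\gamma=1/(240M^2)$. □

### 8.3 Proof of Lemma 5.3

Let $\mu^0=(\Delta_1,\dots,\Delta_n)$, and obtain $\mu^k$ by negating coordinate $k$. The optimum for $\mu^0$ is the origin, with gaps $\Delta_i$. The optimum for $\mu^k$ is $e_k$, with gaps $\Delta_k$ and $\Delta_i+\Delta_k$ for $i\ne k$. So all the profiles are at least $(\Delta_i)$.

Fix an algorithm, and let $R$ be its largest expected regret on these $n+1$ problems. Put $N_k=\sum_tx_{t,k}$. The regret is $\sum_k\Delta_kN_k$ under $\mu^0$, and at least $\Delta_k(T-N_k)$ under $\mu^k$.

We may assume $c\le1/2$, so all means lie in $[-1/2,1/2]$. The relative entropy between the histories under $\mu^0$ and $\mu^k$ is then at most $6\Delta_k^2\,\mathbb E_0N_k$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$ [Lattimore and Szepesvári, 2020]. Applied to $E=\{N_k\ge T/2\}$, it gives
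$$2R\ge\frac{T\Delta_k}4\exp\bigl(-6\Delta_k^2\,\mathbb E_0N_k\bigr).$$

If $R\le\sqrt T\Delta_1/8$, then $\Delta_k\,\mathbb E_0N_k\ge(\ln T)/(12\Delta_k)$ for every $k$, and summing proves the lemma. Otherwise, since $T^{1/4}\ge n/\Delta_1^2$ and $T^{1/4}\ge(\ln T)/4$,
$$R>\frac{\sqrt T\Delta_1}8\ge\frac{n\ln T}{32\Delta_1}\ge\frac1{32}\sum_k\frac{\ln T}{\Delta_k}.\qquad\square$$
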